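\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\cy}{\check{y}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}
\title{The guaranteed gain of pivotal sampling over sampling with replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ordered pivotal sampling is known to be no less efficient than multinomial sampling. We prove that it always achieves an explicit fraction of the gain of one-per-stratum sampling, and we find the best fraction for every sample size and every bound on the inclusion probabilities. We also extend the comparison from the variance to all pairwise conditionally positive definite criteria, for any tournament fixed in advance. An example with six units shows that the comparison fails for the local pivotal method.
\end{abstract}

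\section{Introduction}

\noindent Pivotal sampling \citep{DT,Sri} selects a sample with prescribed inclusion probabilities through a sequence of duels between units. It is used in spatial surveys \citep{GLS,CL} and in particle filters \citep{GCW}. In surveys, the population is often sorted beforehand in the hope of a stratification effect. \citet{CR} proved that the variance of the Horvitz--Thompson (HT) estimator under ordered pivotal sampling never exceeds the variance under multinomial sampling. Their theorem rules out a loss, but does not guarantee any gain.

\noindent Three questions arise: a) how large a gain can be guaranteed; b) which criteria other than the variance obey the comparison; c) which implementations are covered. Our main result, Theorem \ref{th:var}, answers a). If the sample size is $n$ and no inclusion probability exceeds $p<1$, ordered pivotal sampling achieves at least the fraction
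\begin{equation}\label{eq:c}
c_n(p)=\left\{1+\left(1+\cos\frac{\pi}{n}\right)\frac{p^2}{4(1-p)}\right\}^{-1}
\end{equation}
of the variance reduction obtained by one-per-stratum sampling. This holds for every variable of interest, and the constant is optimal for every $n$ and $p$. It exceeds $0.8$ for $p=0.5$, and $0.994$ for $p=0.1$. Regarding b) and c), Theorem \ref{th:all} covers all criteria which are conditionally positive definite in each pair of sampled units, and all tournaments fixed before sampling. Examples show why both restrictions are made.

\noindent The closest earlier results are the following. Pivotal sampling is strongly Rayleigh \citep{BJ}, so its generating polynomial is log-concave. The tangent inequality for such polynomials \citep{AJKPV} then bounds the Laplace transform of the HT-estimator by the multinomial one. This is a special case of Theorem \ref{th:all}. \citet{C12} gives the second-order inclusion probabilities, and studies the stratification effect for equal probabilities when $n$ divides the population size. For general probabilities, \citet[Proposition 3]{C15} bounds the variance from \emph{below} by $(1-p)^2$ times the one-per-stratum variance. Theorem \ref{th:var} gives the optimal bound from above. Notations are set in Section \ref{sec:not}, and the algorithms are described in Section \ref{sec:alg}. The comparisons are proved in Section \ref{sec:comp} and illustrated in Section \ref{sec:num}.

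\section{Notations}\label{sec:not}

\noindent Let $U=\{1,\ldots,N\}$ have inclusion probabilities $\bpi=(\pi_1,\ldots,\pi_N)^\top$, with integer sum $n\ge2$. For a variable $y$ with total $t_y$, put $\cy_k=y_k/\pi_k$. Under each design, $\hat t_y$ is the sum of $\cy_k$ over the $n$ selected units, counted with multiplicity. Multinomial sampling (ms) makes $n$ independent draws from $\bpi/n$, and its variance is
\[
V_{ms}=\sum_{k\in U}\pi_k(\cy_k-t_y/n)^2=\min_{c}\sum_{k\in U}\pi_k(\cy_k-c)^2 .
\]
We assume $0<\pi_k\le p<1$. There is no loss in doing so: setting aside the units with $\pi_k=1$ leaves the pivotal variance unchanged and cannot increase $V_{ms}$.

\noindent We use the microstrata of \citet{C12,C15}. Let $C_k=\sum_{l\le k}\pi_l$ and $C_0=0$. For $1\le i<n$, the cross-border unit $k_i$ is defined by $C_{k_i-1}\le i<C_{k_i}$, and we put $a_i=i-C_{k_i-1}$ and $b_i=C_{k_i}-i$. These units are distinct, and $a_i+b_i=\pi_{k_i}$. Microstratum $i$ gives unit $k$ the weight $\alpha_{ik}$, defined as the length of $[C_{k-1},C_k]\cap[i-1,i]$. Its mean is $m_i=\sum_k\alpha_{ik}\cy_k$. One-per-stratum sampling (st) makes one independent draw in each microstratum with these weights, so it may select a cross-border unit twice. Its variance satisfies
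\[
V_{st}=\sum_{i=1}^n\sum_{k\in U}\alpha_{ik}(\cy_k-m_i)^2,\qquad
V_{ms}-V_{st}=\|\mu\|^2,
\]
where $\mu\in\mathbb R^n$ has coordinates $\mu_i=m_i-t_y/n$.

\noindent The overlap between consecutive microstrata is measured by
\[
\gamma_i=\frac{a_ib_i}{1-a_i-b_i}\ \le\ \bar\gamma=\frac{p^2}{4(1-p)},\qquad 1\le i<n.
\]
Let $W=\mathrm{diag}(\gamma_1,\ldots,\gamma_{n-1})$, let $D$ be the $(n-1)\times n$ matrix with $(Dz)_i=z_i-z_{i+1}$, and put $\Gamma=D^\top WD$.

\section{Sampling Algorithms}\label{sec:alg}

\noindent A \emph{tournament} is a rooted binary tree, fixed before sampling, whose leaves are the units. In Algorithm 1, each node holds a random candidate and a deterministic residual probability in $(0,1]$. Each duel uses its own independent coin.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Pivotal sampling (piv) along a tournament.
\begin{itemize}
\item Leaf $k$ holds the candidate $k$, with residual $\pi_k$. An internal node receives candidates $H,H'$ with residuals $r,r'$ from its children.
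\item If $r+r'\le1$, its candidate is $H$ with probability $r/(r+r')$, and $H'$ otherwise. Its residual is $r+r'$, and the other unit is discarded.
\item If $r+r'>1$, it is a \emph{selection node}. Let $\theta=(1-r)/(2-r-r')$, with $\theta=1/2$ if $r=r'=1$. Take $(F,L)=(H,H')$ with probability $1-\theta$, and $(F,L)=(H',H)$ otherwise. The unit $F$ is selected. The candidate is $L$, with residual $b=r+r'-1$.
\item The candidate of the root is selected.
\end{itemize}
\hrule\medskip

\noindent The residual of the root is $n$ minus the number of selection nodes. It therefore equals $1$, and there are $n-1$ selection nodes $v_1,\ldots,v_{n-1}$. We number them so that descendants come before their ancestors, and write $H_i,H'_i,F_i,L_i,\theta_i,b_i$ for the quantities at $v_i$. The candidate of the root is $F_n$. The units $H_i$ and $H'_i$ are independent, since they come from disjoint subtrees. We denote the laws of $H_i,H'_i,F_i$ by $h_i,h'_i,f_i$.

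\noindent Ordered pivotal sampling (ops), with variance $V_{ops}$, is the tournament in which unit $1$ meets unit $2$, the resulting candidate meets unit $3$, and so on. Here $H'_i=k_i$, the residuals arriving at $v_i$ are $1-a_i$ and $a_i+b_i$, and $\theta_i=a_i/(1-b_i)$. In particular, the two meanings of $b_i$ agree.

\begin{prop}\label{pr:fate}
For any tournament, $\sum_{i=1}^nf_i=\bpi$. Fix $i<n$, and let $\mathcal G_i$ be generated by the coins outside the subtree rooted at $v_i$. Then $(F_i,L_i)$ is independent of $\mathcal G_i$. There are disjoint events $B_{ij}\in\mathcal G_i$, $j>i$, of total probability $b_i$, such that $F_j=L_i$ on $B_{ij}$, while outside $B_{ij}$ the unit $F_j$ is determined by $\mathcal G_i$.
\end{prop}

\begin{proof}
The pair $(F_i,L_i)$ depends only on the coins in the subtree. A coin specifies which child's candidate moves up, regardless of its identity. For $j>i$, trace the origin of $F_j$ down the tree. Using only coins outside the subtree, we reach either the candidate of $v_i$ or a leaf outside the subtree. Let $B_{ij}$ be the first event. These events are disjoint, because a candidate is selected at most once.

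We claim that the candidate of a node with residual $r$ is eventually selected with probability $r$. This holds at the root, and we proceed downwards. Below a node with $r+r'\le1$, the probability is $\{r/(r+r')\}(r+r')=r$, and likewise for $r'$. Below a selection node, the two probabilities are $1-\theta+\theta b=r$ and $\theta+(1-\theta)b=r'$. Applying the claim to $v_i$ and to the leaves completes the proof.
\end{proof}

\noindent A \emph{criterion} is a symmetric function $\Phi:U^n\to\mathbb R$. We identify a unit with its point mass and extend $\Phi$ multilinearly to signed measures on $U$. Thus $\Phi(f_1,\ldots,f_n)=E\Phi(\tilde F_1,\ldots,\tilde F_n)$, where the $\tilde F_i$ have laws $f_i$ and are independent of each other and of the coins. Proposition \ref{pr:dec} compares pivotal sampling with these independent draws.

\begin{prop}\label{pr:dec}
For $i<j$, let $R_{ij}$ list the $n-2$ units $\tilde F_l$ $(l<i)$ and $F_l$ $(l>i,\ l\ne j)$. For any tournament and any criterion,
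\begin{multline}\label{eq:dec}
\Phi(f_1,\ldots,f_n)-E\Phi(F_1,\ldots,F_n)\\
=\sum_{i<j}\theta_i(1-\theta_i)\,E\left\{1_{B_{ij}}\Phi(h_i-h'_i,h_i-h'_i,R_{ij})\right\}.
\end{multline}
\end{prop}

\begin{proof}
Let $T_i=E\Phi(\tilde F_1,\ldots,\tilde F_i,F_{i+1},\ldots,F_n)$. The left-hand side is $T_{n-1}-T_0$. To compute $T_i-T_{i-1}$, condition on $\mathcal G_i$ and on $\tilde F_1,\ldots,\tilde F_{i-1}$.

If no $B_{ij}$ occurs, all arguments but the $i$-th are fixed. Since $F_i$ and $\tilde F_i$ both have conditional law $f_i$, the difference is zero.

On $B_{ij}$, the list $R=R_{ij}$ is fixed and $F_j=L_i$. By symmetry, the conditional mean of $\Phi(F_i,L_i,R)$ is $\Phi(h_i,h'_i,R)$. That of $\Phi(\tilde F_i,L_i,R)$ is
\[
\Phi\big((1-\theta_i)h_i+\theta_ih'_i,\ \theta_ih_i+(1-\theta_i)h'_i,\ R\big).
\]
By expanding, the second mean minus the first is $\theta_i(1-\theta_i)\Phi(h_i-h'_i,h_i-h'_i,R)$. Summing over $i$ and $j$ gives (\ref{eq:dec}).
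\end{proof}

\noindent Put $d_i=E\cy_{H_i}-E\cy_{H'_i}$. For the criterion $\Phi=(\hat t_y-t_y)^2$, we have $\Phi(h_i-h'_i,h_i-h'_i,R)=2d_i^2$. Propositions \ref{pr:fate} and \ref{pr:dec} then give
\begin{align}
V(\hat t_y^{piv})&=\sum_{i=1}^nV(\cy_{F_i})-2\sum_{i=1}^{n-1}b_i\theta_i(1-\theta_i)d_i^2,\label{eq:v1}\\
\sum_{i=1}^nV(\cy_{F_i})&=V_{ms}-\sum_{i=1}^n(E\cy_{F_i}-t_y/n)^2,\label{eq:v2}
\end{align}
where (\ref{eq:v2}) uses $\sum_if_i=\bpi$.

\section{Comparison of the Sampling Algorithms}\label{sec:comp}

\noindent We first write the gain of ordered pivotal sampling as a sum of squares involving the microstratum means.

\begin{prop}\label{pr:gain}
Under ordered pivotal sampling, let $w_i=E\cy_{F_i}-\cy_{k_i}$ for $1\le i<n$. Then
\begin{equation}\label{eq:gain}
V_{ms}-V_{ops}=\|\mu-D^\top Ww\|^2+2\,w^\top Ww .
\end{equation}
With the convention $\gamma_0w_0=0$, the vector $w$ is the unique solution of
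\begin{equation}\label{eq:rec}
(1+\gamma_i)w_i=m_i-\cy_{k_i}+\gamma_{i-1}w_{i-1},\qquad 1\le i<n .
\end{equation}
\end{prop}

\begin{proof}
We have $w_i=(1-\theta_i)d_i$ and $\gamma_i(1-\theta_i)=b_i\theta_i$. Hence
\begin{equation}\label{eq:id}
\gamma_iw_i=b_i\theta_id_i,\quad \gamma_iw_i^2=b_i\theta_i(1-\theta_i)d_i^2,\quad (1+\gamma_i)w_i=(1-a_i)d_i .
\end{equation}
Since $E\cy_{L_i}=\cy_{k_i}+\theta_id_i$, we also have $b_iE\cy_{L_i}=b_i\cy_{k_i}+\gamma_iw_i$.

The unit $H_i$ is drawn among $L_{i-1}$, with weight $b_{i-1}$, and the units $k_{i-1}<k<k_i$, with weights $\pi_k$; here $k_0=0$ and $b_0=0$. These weights sum to $1-a_i$, so
\[
(1-a_i)E\cy_{H_i}=m_i-a_i\cy_{k_i}+\gamma_{i-1}w_{i-1}.
\]
Subtracting $(1-a_i)\cy_{k_i}$ and using (\ref{eq:id}) gives (\ref{eq:rec}), which determines $w$ recursively. By the definition of $w_i$, it follows that
\[
E\cy_{F_i}=m_i+\gamma_{i-1}w_{i-1}-\gamma_iw_i,\qquad i<n.
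\]
The unit $F_n$ is drawn in the same way among $L_{n-1}$ and the units $k>k_{n-1}$, with weights summing to $1$. Thus $E\cy_{F_n}=m_n+\gamma_{n-1}w_{n-1}$. The vector with coordinates $E\cy_{F_i}-t_y/n$ is therefore $\mu-D^\top Ww$, and (\ref{eq:gain}) follows from (\ref{eq:v1}), (\ref{eq:v2}) and (\ref{eq:id}).
\end{proof}

\begin{theo}\label{th:var}
For every variable $y$,
\begin{equation}\label{eq:main}
V_{ops}\le V_{ms}-\mu^\top(I+\Gamma/2)^{-1}\mu .
\end{equation}
Consequently, with $c_n(p)$ as in (\ref{eq:c}),
\begin{align}
V_{ops}&\le V_{ms}-c_n(p)\,(V_{ms}-V_{st}),\label{eq:frac}\\
V_{ops}&\le V_{st}+\frac12\sum_{i=1}^{n-1}\gamma_i(m_i-m_{i+1})^2\le\left\{1+\frac{p}{2(1-p)}\right\}V_{st}.\label{eq:mult}
\end{align}
These bounds are optimal in the following sense.
\begin{enumerate}
\item If each microstratum contains a non cross-border unit, then for any prescribed means $m_1,\ldots,m_n$, some $y$ gives equality in (\ref{eq:main}).
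\item For every $n\ge2$ and $p\in(0,1)$, equality holds in (\ref{eq:frac}) for some population with $V_{ms}>V_{st}$.
\item For every $p\in(0,1)$, the last factor in (\ref{eq:mult}) is the smallest one valid for all $n$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $z=(I+\Gamma/2)^{-1}\mu$ and $w^*=Dz/2$, so that $\mu-D^\top Ww^*=z$. Substitute $w=w^*+e$ in (\ref{eq:gain}). The terms linear in $e$ cancel, and $\|z\|^2+z^\top\Gamma z/2=\mu^\top z$. Hence
\begin{equation}\label{eq:sq}
V_{ms}-V_{ops}=\mu^\top z+\|D^\top We\|^2+2e^\top We,
\end{equation}
which proves (\ref{eq:main}).

The matrix $D^\top D$ is the Laplacian of a path, with eigenvalues $2-2\cos(j\pi/n)$, $0\le j<n$. Since $\gamma_i\le\bar\gamma$, the eigenvalues of $I+\Gamma/2$ are at most $1+\bar\gamma\{1+\cos(\pi/n)\}=1/c_n(p)$. Together with $\|\mu\|^2=V_{ms}-V_{st}$, this proves (\ref{eq:frac}).

The matrix $(I+\Gamma/2)^{-1}-(I-\Gamma/2)$ is positive semidefinite, which gives the first inequality in (\ref{eq:mult}). By the Cauchy--Schwarz inequality,
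\[
\gamma_i(m_i-m_{i+1})^2\le\frac{a_i+b_i}{1-a_i-b_i}\left\{a_i(\cy_{k_i}-m_i)^2+b_i(\cy_{k_i}-m_{i+1})^2\right\}.
\]
The ratio is at most $p/(1-p)$. As $i$ varies, the terms in braces are distinct terms of the sum defining $V_{st}$. This gives the second inequality.

We turn to optimality. For claim 1, the prescribed means determine $t_y=\sum_im_i$, and hence $\mu$ and $z$. Set
\begin{equation}\label{eq:ext}
\cy_{k_i}=t_y/n+(z_i+z_{i+1})/2 .
\end{equation}
Give the non cross-border units of microstratum $i$ the common value of $\cy$ which makes its mean equal to $m_i$. Since $z_i=\mu_i+\gamma_{i-1}w^*_{i-1}-\gamma_iw^*_i$ and $\cy_{k_i}=t_y/n+z_i-w^*_i$, the vector $w^*$ solves (\ref{eq:rec}). Thus $e=0$ in (\ref{eq:sq}).

For claims 2 and 3, take $a_i=b_i=p/2$ for all $i$. Divide the remaining mass of each microstratum, which is positive, among units of probability at most $p$. Then $\Gamma=\bar\gamma D^\top D$ and claim 1 applies. An eigenvector for the largest eigenvalue of $\Gamma$ has coordinates summing to zero. Taking it as $\mu$ proves claim 2.

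For claim 3, take $t_y=0$, $z_i=i-(n+1)/2$ and $\mu=(I+\Gamma/2)z$, and use (\ref{eq:ext}). We have $\Gamma z=\bar\gamma(-1,0,\ldots,0,1)^\top$, so
\[
V_{ops}-V_{st}=\|\mu\|^2-\mu^\top z=\tfrac12\mu^\top\Gamma z=\tfrac12\bar\gamma(n-1+\bar\gamma).
\]
For $1<i<n$, microstratum $i$ has the values $z_i-1/2$, $z_i$, $z_i+1/2$ with weights $p/2$, $1-p$, $p/2$. Its variance is $p/4$. The variances of the two end microstrata do not depend on $n$. Hence $V_{st}=np/4+O(1)$, and $V_{ops}/V_{st}\to1+2\bar\gamma/p=1+p/\{2(1-p)\}$.
\end{proof}

\noindent The theorem of \citet{CR} is obtained by dropping the last term in (\ref{eq:main}). That term is positive unless all the microstratum means are equal.

\noindent Inequality (\ref{eq:mult}) also improves the rate of consistency when the ordering is informative. Suppose that $p<1$ is fixed and $\cy_k=(N/n)g(C_k/n)$, where $|g(s)-g(s')|\le A|s-s'|^\beta$ with $0<\beta\le1$. Within a microstratum the $C_k$ differ by less than $2$, so $V_{st}\le A^2N^2n^{-1}(2/n)^{2\beta}$. Therefore
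\[
E\{N^{-1}(\hat t_y^{ops}-t_y)\}^2=O(n^{-1-2\beta}),
\]
whereas the multinomial bound gives only $O(n^{-1})$.

\noindent We now consider other criteria. We call $\Phi$ \emph{pairwise conditionally positive definite} (PCPD) if
\[
\Phi(\delta,\delta,R)=\sum_{k,l\in U}\delta_k\delta_l\Phi(k,l,R)\ge0
\]
for all $R\in U^{n-2}$ and all $\delta\in\mathbb R^N$ with $\sum_k\delta_k=0$.

\begin{theo}\label{th:all}
For every tournament and every PCPD criterion,
\begin{equation}\label{eq:all}
E_{piv}(\Phi)\le\Phi(f_1,\ldots,f_n)\le E_{ms}(\Phi).
\end{equation}
\end{theo}

\noindent The first inequality is the new one. The second concerns independent variables only. It is of the type introduced by \citet{Hoe}, whose link with positive definiteness was studied by \citet{BZ}; we include a proof for completeness.

\begin{proof}
Every term on the right-hand side of (\ref{eq:dec}) is nonnegative, which gives the first inequality. For the second, let $\bar f_j=(f_1+\cdots+f_j)/j$, and let a superscript $[j]$ denote an argument repeated $j$ times. For $2\le j\le n$, put $\delta=f_j-\bar f_{j-1}$ and
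\[
G(s)=\Phi\big((\bar f_{j-1}+s\delta)^{[j]},f_{j+1},\ldots,f_n\big),\qquad 0\le s\le1.
\]
The derivative $G''(s)$ is $j(j-1)$ times an average of terms $\Phi(\delta,\delta,R)$, so $G$ is convex. The inequality $G(0)+G'(0)/j\le G(1/j)$ reads
\[
\Phi(\bar f_{j-1}^{[j-1]},f_j,\ldots,f_n)\le\Phi(\bar f_j^{[j]},f_{j+1},\ldots,f_n).
\]
We chain these inequalities and use $\bar f_n=\bpi/n$.
\end{proof}

\noindent Besides the squared error, the following criteria are PCPD.
\begin{itemize}
\item The product of nonnegative numbers $q_k$ over the sample. Here $\Phi(\delta,\delta,R)$ is a nonnegative multiple of $(\sum_k\delta_kq_k)^2$. Taking $q_k=e^{\lambda\cy_k}$ shows that the Chernoff bounds for the independent sum $\sum_i\cy_{\tilde F_i}$ apply to $\hat t_y^{piv}$. They involve the reduced variance (\ref{eq:v2}).
\item A convex function of the number of selected units in a domain $U_0$. Here $\Phi(\delta,\delta,R)$ is a second difference of this function times $(\sum_{k\in U_0}\delta_k)^2$.
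\item Minus the rank of the sample in a matroid on $U$, for instance minus the rank of the sampled rows of a regression matrix. After contracting $R$, the rank of $\{k,l\}$ is $u_k+u_l-u_{kl}$. Here $u_k$ indicates that $k$ is not a loop, and $u_{kl}$ that $k$ and $l$ are non-loops in the same parallel class. Thus $\Phi(\delta,\delta,R)=\sum_P(\sum_{k\in P}\delta_k)^2$, summed over the parallel classes $P$.
\end{itemize}

\noindent The PCPD condition is also necessary, if the comparison is required for all populations and take-all units are kept under both designs. Indeed, view $\Phi$ as a function of the values carried by the units, and suppose that $\Phi(\delta,\delta,R)<0$. After scaling, $\delta=h-h'$ for two probability vectors. Let $n-2$ take-all units carry the values in $R$. Let the other units form two consecutive groups of total probability $1$, with values distributed as $h$ and $h'$. Ordered pivotal sampling draws independently once in each group and gives $\Phi(h,h',R)$. Two multinomial draws give the smaller value $\Phi(h,h',R)+\Phi(\delta,\delta,R)/4$.

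\noindent Proposition \ref{pr:fate} also has a consequence for variance estimation. For $i<j$, it gives
\[
\mathrm{Cov}(\cy_{F_i},\cy_{F_j})=P(B_{ij})\,\mathrm{Cov}(\cy_{F_i},\cy_{L_i})=-P(B_{ij})\theta_i(1-\theta_i)d_i^2\le0 .
\]
Let $(\omega_{ij})$ be a fixed symmetric nonnegative matrix with zero diagonal and unit row sums. By the last display and (\ref{eq:v1}),
\[
E\sum_{i<j}\omega_{ij}(\cy_{F_i}-\cy_{F_j})^2\ge\sum_{i=1}^nV(\cy_{F_i})\ge V(\hat t_y^{piv}).
\]
All these estimators are thus conservative, for any tournament. The choice $\omega_{ij}=1/(n-1)$ is the Hansen--Hurwitz estimator treated by \citet{CR}. Pairing consecutive selections gives a successive-difference estimator; a conservative estimator of this kind for the ordered design is due to \citet{CL}.

\noindent Finally, suppose that the order or the tournament is drawn at random, independently of the coins. The HT-estimator is then conditionally unbiased, so the inequalities of this section hold after averaging over this draw.

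\section{Numerical study}\label{sec:num}

\noindent We first take the population used as an example by \citet{CR}, with $\bpi=(0.5,0.8,0.4,0.7,0.6)^\top$ and $n=3$. Here $\gamma_1=3/4$ and $\gamma_2=2/5$, and the eigenvalues of $\Gamma$ are $0$, $1/2$ and $9/5$. By Theorem \ref{th:var}, ordered pivotal sampling achieves at least $10/19$ of the gain of stratification for every $y$, and this value is attained. For $\cy=(1,2,3,4,5)^\top$, direct calculation gives $V_{st}=1.090$ and $V_{ops}\approx1.935$. The bound (\ref{eq:main}) is about $2.116$, against $V_{ms}\approx5.897$.

\noindent Our second example shows that the comparison can fail when the duels depend on earlier outcomes. Place six units at the points $0,2,3,5,20,21$ of a line, with $\pi_k=1/3$ and $\cy=(-1,1,-1,1,1,-1)^\top$. Then $n=2$, $t_y=0$ and $V_{ms}=2$. Apply the local pivotal method LPM1 of \citet{GLS}, in which duels take place between undecided units that are mutual nearest neighbours.

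\noindent Among the first four units, the first duel is between those at $2$ and $3$. If the unit at $2$ survives, it meets the unit at $0$, and one of them is selected. The other selection is independent and uniform over the units at $5,20,21$. Each selected value is then $1$ with probability $2/3$. If the unit at $3$ survives, it meets the unit at $5$, and the same description holds with the signs reversed. In both cases the two selected values agree with probability $5/9$. The variance is therefore $20/9$, which exceeds $V_{ms}$.

\end{document}
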